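\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\FIM}{\mathcal I}
\newcommand{\mbbR}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Minimum Rank of the Fisher Information of the Poisson Canonical Polyadic Tensor Model: Sharp Bounds and Extremal Parameters}
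\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest rank that the Fisher information matrix of the Poisson canonical polyadic (PCP) model can have when the Kruskal ranks of the factor matrices are given. The formula covers every order, all dimensions and any number of components, and it needs no genericity assumption. It extends a theorem of Llosa-Vite, Dunlavy, Lehoucq, L\'opez and Prasadan for models with one component. From it we obtain the complete list of cases in which their conjectured rank holds for all factor matrices of maximal Kruskal rank. We also show that, in an explicit range beyond Kruskal's inequality, each unit by which the inequality fails costs at most one identifiable dimension, and that this loss occurs. The minimum is attained by Vandermonde factor matrices with common nodes. When the Kruskal ranks are at least four and Kruskal's inequality fails, these are the only minimizers unless the number of components lies in an explicit interval, which contains two integers if the Kruskal ranks are equal.
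\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a sharp lower bound, valid at every parameter vector, for the rank of the Fisher information of the Poisson canonical polyadic (PCP) model. We first recall the model and the question left open about this rank.

Let $P\ge2$, and let $\mat A_p\in\mbbR_+^{N_p\times R}$, $p=1,\dots,P$, have positive entries. In the PCP model, the entries of a count tensor $\ten X$ are independent and
\begin{equation}\label{eq:pcp}
x_{\boldsymbol i}\sim\text{Poisson}(m_{\boldsymbol i}),\qquad
m_{\boldsymbol i}=\sum_{r=1}^R\prod_{p=1}^P\mat A_p(i_p,r).
\end{equation}
We write $\ten M$ for the tensor of means, $\btheta$ for the vector of all entries of the factor matrices, and $\FIM(\btheta)$ for the expected Fisher information matrix. Here $R$ is the number of components, which we do not require to be minimal for $\ten M$. The tensor has $N=\prod_pN_p$ entries, and each component has $\nu=\sum_pN_p-P+1$ free parameters, so $\rank\FIM(\btheta)\le\min\{R\nu,N\}$.

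Llosa-Vite et al.\ \cite{LDLLP} found $\FIM(\btheta)$ in closed form (their Theorem~3). For $R=1$ they proved that its rank is $\nu$ at every $\btheta$, and they described its nullspace and a nonsingular principal submatrix of order $\nu$ (their Theorem~4). For $P\ge3$ and general $R$, their Conjecture~1 states that
\begin{equation}\label{eq:conj}
\rank\FIM(\btheta)=\min\{R\nu,N\}
\end{equation}
whenever $\btheta$ is free of linear dependencies. That hypothesis is worded informally. We take it to mean that every $\min\{N_p,R\}$ columns of $\mat A_p$ are linearly independent, for each $p$.

After reviewing related work and fixing notation, we state the minimum rank formula in Section~\ref{sec:general} and apply it to \eqref{eq:conj} and to identifiability. Section~\ref{sec:vand} treats the Vandermonde models that attain the minimum, and Section~\ref{sec:examples} evaluates the results in examples. The proofs of the two main theorems are in the appendices.

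\subsection{Related work and contributions}

The rank of $\FIM(\btheta)$ equals that of the Jacobian of the CP parameterization, also known as Terracini's matrix \cite{Van}. Its \emph{largest} value is attained at generic $\btheta$ and is the dimension of the cone over a secant variety of a Segre variety. Abo, Ottaviani and Peterson \cite{AOP} proposed a complete list of the cases in which this value is smaller than \eqref{eq:conj}, and Blomenhofer and Casarotti \cite{BC} proved that it equals $R\nu$ when $R\le N/\nu-\nu$. Such results do not certify the rank at a given $\btheta$. Cram\'er--Rao bounds for the PCP model \cite{LPLLD}, however, are evaluated at a given $\btheta$.

For a given decomposition, Kruskal's inequality guarantees uniqueness \cite{Kru,SB} and stability \cite{BCV}. It has been generalized \cite{LP} and made algorithmic \cite{Siv}, and Derksen \cite{Der} showed with Vandermonde matrices that it is sharp. The rank $R\nu$ under Kruskal's inequality is the infinitesimal counterpart of this theory. Our contribution concerns mainly what happens once the inequality fails. In that direction, Ballico, Bernardi and Santarsiero \cite{BBS} classified the rank-deficient configurations with $R\le3$ and bounded the deficiency for general $R$ without reference to Kruskal ranks; see also \cite{GSTT}. Theorem~\ref{thm:main} gives the exact largest deficiency for all $R$ and all Kruskal ranks, and Theorem~\ref{thm:rigid} identifies where it occurs. To our knowledge both are new.

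The closest antecedent concerns symmetric tensors. Chandler \cite{Cha} proved a lower bound of similar shape for the Hilbert function of double points in uniform position in a single projective space, with rational normal curves as the extremal case. These curves also account for the failure of uniqueness of symmetric tensors of order four one step beyond Kruskal's range \cite{ACV}. In our setting the $P$ factor matrices are unrelated to each other, and only their Kruskal ranks are known.

Two earlier ideas enter the proofs. We slice along one mode, as is done for generic points in \cite{AOP}. This alone loses too much when $P=3$, and we recover the loss exactly from the intersections of tangent spaces. To characterize equality we use the analogue of Vosper's theorem for products of codes, due to Mirandola and Z\'emor \cite{MZ}.

\subsection{Notation}

We write $[R]=\{1,\dots,R\}$, $x_+=\max\{x,0\}$, and $\langle\cdot\rangle$ for linear span. The Hadamard product is $*$, and for subspaces $U,U'\subseteq\mbbR^R$ the span of all products of their elements is $U*U'$. The $r$th column of $\mat A_p$ is $\ba_{p,r}$.

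The \emph{Kruskal rank} $k_p$ is the largest $k\le R$ such that every $k$ columns of $\mat A_p$ are independent. Thus $1\le k_p\le\min\{N_p,R\}$. We set
\[
n_p=k_p-1,\qquad d=\sum_{p=1}^Pn_p,\qquad Q=\#\{p:n_p\ge1\},
\]
and order the modes so that $n_1\ge\dots\ge n_P$ unless stated otherwise. Kruskal's inequality $2R+P-1\le\sum_pk_p$ then reads $2R\le d+1$.

Let $\bt\in\mbbR^R$ have distinct entries. A subspace of $\mbbR^R$ is \emph{Vandermonde with nodes $\bt$} if it equals $\langle\bw,\bw*\bt,\dots,\bw*\bt^{*(k-1)}\rangle$ for some $1\le k\le R$ and some $\bw$ without zero entries. A matrix with this row space has rank and Kruskal rank $k$. We call $\btheta$ \emph{Vandermonde} if the row spaces of all $P$ factor matrices are Vandermonde with the same nodes.

\section{PCP Fisher Information Rank}\label{sec:general}

We first express the rank of $\FIM(\btheta)$ through tangent spaces and reduce to the case $N_p=k_p$. We then state the formula and its consequences.

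\subsection{Tangent space formulation}

Given vectors $\ba_{p,r}$ in spaces $V_p$, put
\[
\bu_r=\ba_{1,r}\otimes\dots\otimes\ba_{P,r},\qquad
T_r=\sum_{p=1}^P\ba_{1,r}\otimes\dots\otimes V_p\otimes\dots\otimes\ba_{P,r}.
\]

\begin{lemma}\label{lem:gram}
With $V_p=\mbbR^{N_p}$, we have $\rank\FIM(\btheta)=\dim(T_1+\dots+T_R)$.
\end{lemma}
\begin{proof}
Let $\mat J$ be the Jacobian of $\btheta\mapsto\vecc(\ten M)$ and let $\mat W=\diag(\vecc(\ten M))$. The score is $\mat J^\top\mat W^{-1}\vecc(\ten X-\ten M)$, so $\FIM(\btheta)=\mat J^\top\mat W^{-1}\mat J$. Since $\mat W$ is positive definite, $\FIM(\btheta)$ and $\mat J$ have the same nullspace. The column space of $\mat J$ is $\sum_rT_r$.
\end{proof}

Vectors in a space of dimension $n+1$ are in \emph{general position} if any $n+1$ or fewer of them are independent. In that case, for any set of at most $n$ of the vectors, some linear functional vanishes on that set and on none of the others. The others also remain in general position modulo the span of the set. A \emph{configuration} consists of spaces $V_p$ of dimension $n_p+1\le R$ and, for each $p$, vectors $\ba_{p,1},\dots,\ba_{p,R}$ in general position in $V_p$. In a configuration, $\dim T_r=d+1$.

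Call a linear map $\Pi_p:\mbbR^{N_p}\to\mbbR^{k_p}$ \emph{admissible} if the columns of $\Pi_p\mat A_p$ are in general position. By the definition of $k_p$, a generic map is admissible.

\begin{lemma}\label{lem:compress}
Let $\Pi_1,\dots,\Pi_P$ be admissible, let $L$ be the sum of the spaces $T_r$ of the configuration $(\Pi_p\ba_{p,r})$, and let $h_p=\dim\langle\bigotimes_{q\ne p}\Pi_q\ba_{q,r}:r\in[R]\rangle$. Then
\[
\rank\FIM(\btheta)\ge\dim L+\sum_{p=1}^P(N_p-k_p)h_p,
\]
with equality if $\rank\mat A_p=k_p$ for every $p$.
\end{lemma}
\begin{proof}
Write $\mbbR^{N_p}=V_p\oplus\ker\Pi_p$, and multiply the second component of every $\ba_{p,r}$ by $\epsilon$. For $\epsilon\ne0$ this is a change of basis in each mode, which preserves the rank of the Jacobian. At $\epsilon=0$ the rank is therefore no larger. At $\epsilon=0$ the column space is the direct sum of a copy of $L$ and, for each $p$, the tensor product of $\ker\Pi_p$ with a space of dimension $h_p$. If $\rank\mat A_p=k_p$ for all $p$, take $V_p$ to be the column space of $\mat A_p$, so that nothing depends on $\epsilon$.
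\end{proof}

The spaces $T_r$ have a simple dual description when $\ba_{p,r}=(1,t_r,\dots,t_r^{\dim V_p-1})^\top$. A linear functional on $\bigotimes_pV_p$ is then a polynomial $F(z_1,\dots,z_P)$ of degree less than $\dim V_p$ in $z_p$. It annihilates $T_r$ if and only if
\begin{equation}\label{eq:lines}
F(t_r,\dots,t_r,z_p,t_r,\dots,t_r)=0\quad\text{identically in $z_p$, for every }p.
\end{equation}

\subsection{Minimum rank of the Fisher information matrix}

Define $\rho_0=k_1k_2$ if $Q\le2$, and
\begin{equation}\label{eq:rho0}
\rho_0=\min\{2R,d+1\}+\sum_{p=1}^{Q-1}n_p\min\{R,d-n_p\}+(n_Q-1)\min\{R,d-n_Q-1\}
\end{equation}
if $Q\ge3$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every positive $\btheta$ whose factor matrices have Kruskal ranks $k_1\ge\dots\ge k_P$,
\begin{equation}\label{eq:rho}
\rank\FIM(\btheta)\ \ge\ \rho:=\rho_0+\sum_{p=1}^P(N_p-k_p)\min\{R,d-n_p+1\}.
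\end{equation}
Equality holds whenever $\btheta$ is Vandermonde. For every choice of $1\le k_p\le\min\{N_p,R\}$, the number $\rho$ is the minimum of $\rank\FIM(\btheta)$ over the positive $\btheta$ with these Kruskal ranks.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $R=1$ we have $\rho=\nu$, the rank found in \cite[Theorem~4]{LDLLP}. Next,
\begin{equation}\label{eq:kruskal}
2R\le d+1\quad\Longrightarrow\quad\rho_0=R(d+1)\ \text{ and }\ \rho=R\nu .
\end{equation}
Indeed, $n_p\le R-1$ then forces $Q\ge3$ and $d-n_p\ge R$ for every $p$. Also $d-n_Q-1\ge R$ if $n_Q\le R-2$, and $d-n_Q-1\ge2R-3\ge R$ if $n_Q=R-1\ge2$. In the remaining case $n_Q=1$, and the last term of \eqref{eq:rho0} vanishes.

At the other extreme, if $Q\ge3$ and $R\ge d-n_Q$, then $\rho_0=2+2\sum_{p<q}n_pn_q$. For $P=3$ and $k_p=N_p$ this equals $N_1N_2N_3-(N_1-2)(N_2-2)(N_3-2)$.

\subsection{The conjectured rank}

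When $P=2$ and $k_p=\min\{N_p,R\}$, Lemma~\ref{lem:compress} gives the rank $N_1N_2-(N_1-k_1)(N_2-k_2)$, which agrees with the matrix case of the conjecture in \cite{LDLLP}. For higher orders, Theorem~\ref{thm:main} decides every case.

\begin{corollary}\label{cor:conj}
Let $P\ge3$, $R\ge2$ and $N_1\ge\dots\ge N_P\ge2$. Equation~\eqref{eq:conj} holds for every positive $\btheta$ with $k_p=\min\{N_p,R\}$, $p\in[P]$, if and only if
\begin{enumerate}
\item[(i)] $2R+P-1\le\sum_p\min\{N_p,R\}$, or
\item[(ii)] $P=3$, $N_3=2$ and $R\ge N_1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), $\rho=R\nu$ by \eqref{eq:kruskal}. In case (ii), $\rho=(n_1+n_2+2)+n_1(n_2+1)+n_2(n_1+1)=N$.

Suppose that neither holds, and let $\mat A_p(i,r)=t_r^{i-1}$ with distinct $t_r>0$. This $\btheta$ is Vandermonde with the required Kruskal ranks. Its Fisher information has rank $\rho$, and $\rho<R\nu$ because $d+1<2R$. At least one of the polynomials
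\begin{align*}
&(z_1-z_2)(z_3-z_4)&&\text{if }P\ge4,\\
&(z_1-z_2)(z_1-z_3)(z_2-z_3)&&\text{if }P=3,\ N_3\ge3,\\
&(z_2-z_3)\textstyle\prod_r(z_1-t_r)&&\text{if }P=3,\ R<N_1,
\end{align*}
has the allowed degrees, and each satisfies \eqref{eq:lines} for all $r$. Hence the rank is also less than $N$.
\end{proof}

\subsection{Identifiability}

The \emph{scaling directions} at $\btheta$ are the vectors $(c_{p,r}\ba_{p,r})_{p,r}$ with $\sum_pc_{p,r}=0$ for every $r$. They form a subspace of dimension $R(P-1)$ of the nullspace of $\FIM(\btheta)$. Call $\btheta$ \emph{normalized} if the first rows of $\mat A_2,\dots,\mat A_P$ consist of ones. Every positive $\btheta$ has exactly one normalized rescaling.

\begin{corollary}\label{cor:ident}
Let $\btheta$ be positive.
\begin{enumerate}
\item If $R=1$ or $2R\le d+1$, the nullspace of $\FIM(\btheta)$ consists of the scaling directions. Deleting the rows and columns indexed by the first rows of $\mat A_2,\dots,\mat A_P$ leaves a nonsingular matrix of order $R\nu$.
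\item If $R<d-n_1$ and $\delta=(2R-d-1)_+$, then $\rank\FIM(\btheta)\ge R\nu-\delta$. Near a normalized $\btheta$, the normalized parameter vectors with the same distribution lie in a manifold of dimension $\delta$. For some $\btheta$ with the same Kruskal ranks, they contain a manifold of dimension $\delta$ through $\btheta$.
\end{enumerate}
\end{corollary}
\begin{proof}
A scaling direction that vanishes on the first rows of $\mat A_2,\dots,\mat A_P$ is zero. The remaining $R\nu$ coordinates thus span a complement of the scaling directions. Since $\FIM(\btheta)$ is positive semidefinite, the first claim follows from $\rho=R\nu$.

If $R<d-n_1$, then $Q\ge3$ and $\rho=R\nu-\delta$. On normalized parameter vectors, some $R\nu-\delta$ entries of $\ten M$ therefore have independent differentials at $\btheta$. Their common level set is locally a manifold of dimension $\delta$.

For sharpness, take $w_r>0$, distinct $t_r>0$, and
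\begin{equation}\label{eq:example}
\mat A_1(i,r)=w_rt_r^{\min\{i,k_1\}-1},\qquad \mat A_p(i,r)=t_r^{\min\{i,k_p\}-1}\quad(p\ge2).
\end{equation}
The entries of $\ten M$ are the moments $\sum_rw_rt_r^j$, $0\le j\le d$. By Hermite interpolation, their Jacobian in $(\bw,\bt)$ has rank $\min\{2R,d+1\}$, so their level sets are manifolds of dimension $\delta$. The map $(\bw,\bt)\mapsto\btheta$ is an embedding because $k_1\ge2$.
\end{proof}

\section{Vandermonde PCP Models}\label{sec:vand}

We now bound the rank from above at Vandermonde parameter vectors, and then ask whether any others are as degenerate.

\subsection{Vandermonde Fisher information rank}

\begin{lemma}\label{lem:upper}
If $\btheta$ is Vandermonde, then $\rank\FIM(\btheta)\le\rho$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:compress} holds with equality. After changing bases and rescaling, its configuration is $\ba_{p,r}=(1,t_r,\dots,t_r^{n_p})^\top$. Then $h_p=\min\{R,d-n_p+1\}$, and it remains to prove $\dim L\le\rho_0$. This is clear if $Q\le2$, and it follows from \eqref{eq:kruskal} if $2R\le d+1$. Dropping the one-dimensional modes, we may assume $P=Q\ge3$ and $2R>d+1$. We give at most $\rho_0$ linear conditions on $F$ that imply \eqref{eq:lines} for all $r$.

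First impose $F(t,\dots,t)\equiv0$, which takes at most $d+1$ conditions. With $z$ in position $p$, we can then write
\[
F(t,\dots,z,\dots,t)=(z-t)G_p(z,t),\qquad \deg_zG_p<n_p,\quad\deg_tG_p<d-n_p .
\]
Differentiating $F(t,\dots,t)\equiv0$ gives $\sum_pG_p(t,t)\equiv0$. Next, for each $p<P$, impose $G_p(\cdot,t_r)\equiv0$ for all $r$. This takes at most $n_p\min\{R,d-n_p\}$ conditions, and it implies $G_P(t_r,t_r)=0$.

If $R<d-n_P$, then $n_P-1$ more conditions for each $r$ give $G_P(\cdot,t_r)\equiv0$. If $R\ge d-n_P$, then $G_p\equiv0$ for all $p<P$, so $z-t$ divides $G_P$. The quotient lies in a space of dimension $(n_P-1)(d-n_P-1)$, and we require it to vanish. In both cases the total is at most \eqref{eq:rho0}.
\end{proof}

\subsection{Characterization of the minimizers}

Under Kruskal's inequality every $\btheta$ attains $\rho$. Beyond it, attaining $\rho$ forces a strong relation among the factor matrices.

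\begin{theorem}\label{thm:rigid}
Let $P\ge3$, $k_1\ge\dots\ge k_P\ge4$ and $2R\ge d+2$. Suppose that
\[
\text{(a)}\ \ R\le d-n_1-2\qquad\text{or}\qquad\text{(b)}\ \ R\ge d-n_P+1 .
\]
Then $\rank\FIM(\btheta)=\rho$ if and only if $\btheta$ is Vandermonde.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

For equal Kruskal ranks, (a) and (b) omit only two values of $R$. Section~\ref{sec:examples} shows that some restriction on $R$ is necessary. When Kruskal's inequality fails by exactly one, the theorem determines the rank at every parameter vector.

\begin{corollary}
Suppose that $\sum_pk_p=2R+P-2$ and $4\le k_p\le R-3$ for all $p$. Then $\rank\FIM(\btheta)$ is $R\nu-1$ if $\btheta$ is Vandermonde, and $R\nu$ otherwise.
\end{corollary}
\begin{proof}
Here $d=2R-2$ and $n_1\le R-4$. Hence $P\ge3$, condition (a) holds, and $\rho=R\nu-1$.
\end{proof}

\section{Examples}\label{sec:examples}

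The values below are evaluations of \eqref{eq:rho} at maximal Kruskal ranks; no simulation is involved.

The first rank experiment of \cite{LDLLP} uses $R\le5$ and $N_p\ge10$, and its outcome is explained by \eqref{eq:kruskal} and the cases $R=1$ and $P=2$. The second uses random $8\times8\times8$ models and reports agreement with \eqref{eq:conj}. For that format, the minimum rank departs from \eqref{eq:conj} at $R=12$:
\[
\begin{array}{c|cccccc}
R&11&12&13&14&23&\ge24\\\hline
\min\{R\nu,N\}&242&264&286&308&506&512\\
\rho&242&262&282&296&296&296
\end{array}
\]

For $2\times2\times2\times2$ with $R=3$, $3\times3\times3$ with $R=4$, and $4\times4\times3$ with $R=5$, we find $\rho=14$, $26$ and $44$. Each value is one less than \eqref{eq:conj}. In these three classical cases \eqref{eq:conj} fails even generically \cite{AOP}. The rank therefore equals $\rho$ at every $\btheta$ with maximal Kruskal ranks.

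Finally, consider $6\times6\times6$ with $R=9=d-n_1-1$, where $R\nu=144$ and $\rho=142$. Let two plane cubics $G,H$ meet in exactly nine points of the positive quadrant, no three of them collinear. A general small perturbation of the two triples of lines of a grid will do. In all three modes, let $\ba_{p,r}$ list the six monomials of degree at most two at the $r$th point. By the Cayley--Bacharach theorem, the row space is, up to rescaling of coordinates, the orthogonal complement of the values of the affine functions. The nine points are in general position and lie on no conic, so by fact (V1) of Appendix~\ref{app:prelim} we have $k_p=6$ and $\btheta$ is not Vandermonde.

Each $T_r$ contains the three-dimensional span of $\bu_r$ and its two partial derivatives with respect to the point. These nine subspaces lie in the $28$-dimensional dual of the polynomials of degree at most six, and they are annihilated by $G^2$, $GH$ and $H^2$. They thus span at most $25$ dimensions instead of $27$. Hence $\rank\FIM(\btheta)=142=\rho$, and the conclusion of Theorem~\ref{thm:rigid} fails for this $R$.

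\section{Discussion}

We have found the exact worst case of the Fisher information rank of the PCP model, given the Kruskal ranks. It agrees with the parameter count under Kruskal's inequality, falls below it in a piecewise linear way, and is eventually constant in $R$. The Poisson distribution enters only through Lemma~\ref{lem:gram}, so the same bounds apply to CP models with independent Gaussian noise.

Some questions remain. Theorem~\ref{thm:main} has no exceptions, but we have not classified the minimizers when some $k_p\le3$ or when $d-n_1-1\le R\le d-n_P$. Our results concern the minimum rank and do not determine the generic one. For Cram\'er--Rao bounds it would also be useful to bound the $\rho$th eigenvalue of $\FIM(\btheta)$ from below, for instance in terms of the robust Kruskal ranks of \cite{BCV}.

\appendix
\section{Preliminaries}\label{app:prelim}

In the appendices the modes need not be sorted. Given a configuration, we write $n=n_1$, $W=V_2\otimes\dots\otimes V_P$ and $\by_r=\ba_{2,r}\otimes\dots\otimes\ba_{P,r}$. A prime marks a quantity of the configuration formed by modes $2,\dots,P$. Thus $d'=d-n$ and
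\begin{equation}\label{eq:Tsplit}
T_r=V_1\otimes\by_r+\ba_{1,r}\otimes T'_r .
\end{equation}
Part (i) of the next lemma is standard; compare \cite{SB} and \cite[Theorem~2.5]{MZ}.

\begin{lemma}\label{lem:indep}
In any configuration:
\begin{enumerate}
\item[(i)] $\dim\langle\bu_r:r\in Z\rangle\ge\min\{|Z|,\,n+\dim\langle\by_r:r\in Z\rangle\}$ for $Z\subseteq[R]$. Consequently, any $d+1$ or fewer of the $\bu_r$ are independent.
\item[(ii)] If $n_p\ge1$ in at least two modes, any $d-1$ or fewer of the $\bu_j$, $j\ne r$, are independent modulo $T_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $B\subseteq Z$ index a basis of $\langle\by_r:r\in Z\rangle$, and let $E\subseteq Z\setminus B$ have size $\min\{n,|Z|-|B|\}$. Contract a relation among the $\bu_r$, $r\in B\cup E$, with a functional on $V_1$ that vanishes exactly on $E$. This shows that the coefficients on $B$ vanish. Those on $E$ then vanish because the $\ba_{1,r}$, $r\in E$, are independent. The second assertion follows by induction on $P$.

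(ii) Fix one of the chosen indices $j$. Select sets $E_p\not\ni j$ with $|E_p|\le n_p$ that cover the other chosen indices, of which there are at most $d-2$, and such that two of the sets contain $r$. The tensor product of functionals vanishing exactly on the $E_p$ annihilates $T_r$ and the other chosen vectors, but not $\bu_j$.
\end{proof}

A subspace $U\subseteq\mbbR^R$ of dimension $k$ is \emph{MDS} if it is the row space of a $k\times R$ matrix with columns in general position. For $E\subseteq[R]$ with $|E|<k$, let $U_E\subseteq\mbbR^{[R]\setminus E}$ consist of the vectors of $U$ that vanish on $E$. This is the row space of the remaining columns taken modulo those in $E$, so it is MDS of dimension $k-|E|$. We use three classical facts.
\begin{enumerate}
\item[(V1)] A nonzero proper subspace $U$ is MDS, or Vandermonde with nodes $\bt$, if and only if $U^\perp$ is \cite[Chapters~10--11]{MS}. Also, $(U_E)^\perp$ is the restriction of $U^\perp$ to $[R]\setminus E$.
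\item[(V2)] If $2\le\dim U\le R-2$, the possible node vectors of a Vandermonde space $U$ are exactly the finite images of any one of them under real M\"obius transformations.
\item[(V3)] Let $U,U'$ be MDS of dimension at least two, and let $\max\{\dim U,\dim U'\}+3\le m\le R$. If their restrictions to each set of $m$ coordinates are Vandermonde with common nodes, then so are $U$ and $U'$.
\end{enumerate}
To see (V2) and (V3), note that an MDS space of dimension $k\ge2$ is Vandermonde exactly when the columns lie on a rational normal curve in $\mathbb P^{k-1}$, and the nodes are their parameters on the curve. Exactly one such curve passes through $k+2$ points in general position \cite[Theorem~1.18]{Har}, which gives (V2). In (V3), two $m$-sets that differ in one element therefore determine the same curve for $U$, and the same curve for $U'$. So both spaces are Vandermonde. On each $m$-set their nodes differ by a M\"obius transformation, and these transformations coincide because each is determined by three nodes.

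\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The induction requires configurations in which only some components contribute their whole tangent space. For $D\subseteq[R]$ and $0\le s\le R$, define
\begin{align*}
L(D)&=\sum_{r\in D}T_r+\langle\bu_1,\dots,\bu_R\rangle,\\
f(s)&=\min\{R+s,d+1\}+\sum_{p=1}^{P-1}n_p\min\{s,d-n_p\}+(n_P-1)\min\{s,d-n_P-1\}.
\end{align*}
Suppose that $n\ge1$, and choose an ordered set $S=\{r_1,\dots,r_n\}\subseteq[R]$. Put $F_j=\langle\ba_{1,r_1},\dots,\ba_{1,r_j}\rangle$ for $0\le j\le n$, and $F_{n+1}=V_1$. The \emph{slice} $L_j\subseteq W$ is the image of $L(D)\cap(F_j\otimes W)$ in $(F_j/F_{j-1})\otimes W\cong W$. Then
\begin{equation}\label{eq:sum}
\dim L(D)=\sum_{j=1}^{n+1}\dim L_j .
\end{equation}

\begin{lemma}\label{lem:slices}
The slices have the following properties.
\begin{enumerate}
\item[(i)] Every slice contains $\by_r$ for all $r\in D$.
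\item[(ii)] For $j\le n$, the slice $L_j$ contains $\by_{r_j}$, and it contains $T'_{r_j}$ if $r_j\in D$.
\item[(iii)] For $r\notin S$, the slice $L_{n+1}$ contains $\by_r$, and it contains $T'_r$ if $r\in D$.
\item[(iv)] The slice $L_n$ contains $T'_i\cap T'_j$ for distinct $i,j\in D\setminus S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first three follow from \eqref{eq:Tsplit}, since $\ba_{1,r_j}\in F_j\setminus F_{j-1}$ and $\ba_{1,r}\notin F_n$ for $r\notin S$. For (iv), note that $L(D)$ contains $\langle\ba_{1,i},\ba_{1,j}\rangle\otimes(T'_i\cap T'_j)$. By general position, the plane $\langle\ba_{1,i},\ba_{1,j}\rangle$ is a complement of $F_{n-1}$, so it contains a vector of $F_n\setminus F_{n-1}$.
\end{proof}

\begin{lemma}\label{lem:lower}
In a configuration with $P\ge3$, all $n_p\ge1$ and $n_{P-1}\ge n_P$, we have $\dim L(D)\ge f(|D|)$ for every $D\subseteq[R]$.
\end{lemma}
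\begin{proof}
We use induction on $P$. Let $s=|D|$ and $\mu=\min\{s,d'\}$. Lemmas~\ref{lem:indep} and~\ref{lem:slices} give, for $j\le n$,
\begin{equation}\label{eq:ordinary}
\dim L_j\ge\begin{cases}d'+\mu&\text{if }r_j\in D,\\1+\mu&\text{if }r_j\notin D.\end{cases}
\end{equation}

\emph{Case 1: $s\le n$.} Choose $S\supseteq D$. The last slice contains the $R-n+s$ vectors $\by_r$ with $r\notin S\setminus D$, so
\begin{equation}\label{eq:last1}
\dim L_{n+1}\ge\min\{R-n+s,d'+1\}.
\end{equation}
Adding \eqref{eq:ordinary} and \eqref{eq:last1} gives
$\dim L(D)\ge\min\{R+s,d+1\}+n\mu+s(d'-1)\ge f(s)$.

In the other two cases $s>n$. Choose $S\subseteq D$, and put $E=D\setminus S$ and $e=s-n$. By Lemma~\ref{lem:slices}, $L_{n+1}\supseteq L'(E)$. Each minimum in $f'(e)$ is smaller by $n$ than its counterpart in $f(s)$, and the coefficients of these minima add up to $d'$. Therefore
\begin{equation}\label{eq:recursion}
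f(s)=n(d'+\mu)+f'(e).
\end{equation}

\emph{Case 2: $s>n$ and $P\ge4$.} By induction, $\dim L_{n+1}\ge\dim L'(E)\ge f'(e)$. Now use \eqref{eq:sum}, \eqref{eq:ordinary} and \eqref{eq:recursion}.

\emph{Case 3: $s>n$ and $P=3$.} The last slice may now have dimension less than $f'(e)$, and we show that $L_n$ makes up the difference. Write $\bb_r=\ba_{2,r}$ and $\bc_r=\ba_{3,r}$, and put
\[
\alpha=\min\{e,n_2-1\},\qquad\beta=\min\{e,n_3\},\qquad\gamma=\alpha(\beta-1).
\]
By \eqref{eq:sum}, \eqref{eq:ordinary} and \eqref{eq:recursion}, it suffices to prove
\begin{align}
\dim L_n&\ge d'+\mu+\gamma,\label{eq:gain}\\
\dim L_{n+1}&\ge f'(e)-\gamma=\min\{R+e,d'+1\}+n_2\beta+(n_3-\beta)\alpha.\label{eq:loss}
\end{align}

We begin with \eqref{eq:gain}. Since $\bb_i\otimes\bc_j\in T'_i\cap T'_j$, Lemma~\ref{lem:slices} shows that $L_n$ contains $T'_{r_n}$, the vectors $\by_r$ for $r\in S$, and the vectors $\bb_i\otimes\bc_j$ for all $i,j\in E$. We work in
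\[
W/T'_{r_n}=(V_2/\langle\bb_{r_n}\rangle)\otimes(V_3/\langle\bc_{r_n}\rangle),
\]
whose factors have dimensions $n_2\ge n_3$. If $e\ge n_2$, the vectors $\bb_i\otimes\bc_j$ span this quotient. Then $\dim L_n=(n_2+1)(n_3+1)=2d'+\gamma$, and \eqref{eq:gain} holds.

If $e<n_2$, they span a subspace of dimension $e\beta$. A functional on the first factor can vanish exactly on $E$ and up to $n_2-1-e$ other prescribed indices. One on the second factor can vanish exactly on up to $n_3-1$ prescribed indices. Products of these functionals show that any $d'-1-e$ or fewer of the $\by_r$, $r\in S\setminus\{r_n\}$, are independent modulo that subspace. Hence
\[
\dim L_n\ge(d'+1)+e\beta+\min\{n-1,d'-1-e\}=d'+\mu+\gamma .
\]

We turn to \eqref{eq:loss}. If $e>n_3$, the $\bc_j$ with $j\in E$ span $V_3$. Then $L_{n+1}=W$ has dimension $d'+1+n_2n_3$, which is enough because $\beta=n_3$. If $e\le n_3$, then $\sum_{j\in E}T'_j$ has dimension $e(d'+2-e)$, and the quotient of $W$ by it is
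\begin{equation}\label{eq:quot}
(V_2/\langle\bb_j:j\in E\rangle)\otimes(V_3/\langle\bc_j:j\in E\rangle).
\end{equation}
By Lemma~\ref{lem:indep}(i), the images of the $\by_r$, $r\notin E$, span at least $\min\{R-e,d'+1-2e\}$ dimensions there. Thus
\begin{equation}\label{eq:last3}
\dim L_{n+1}\ge\min\{R+e,d'+1\}+e(d'-e),
\end{equation}
which implies \eqref{eq:loss} because $\alpha\le\beta=e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:compress}. By Lemma~\ref{lem:indep}(i), $h_p\ge\min\{R,d-n_p+1\}$. One-dimensional modes do not affect $\dim L$. If $Q\le2$, then $L\cong V_1\otimes V_2$ has dimension $k_1k_2$. If $Q\ge3$, Lemma~\ref{lem:lower} for the first $Q$ modes and $D=[R]$ gives $\dim L\ge f(R)=\rho_0$. This proves \eqref{eq:rho}. Lemma~\ref{lem:upper} gives equality for Vandermonde $\btheta$, and \eqref{eq:example} is a positive Vandermonde parameter vector with any prescribed Kruskal ranks.
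\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Let $U,U'\subseteq\mbbR^R$ be MDS spaces of dimensions $\ell+1$ and $\ell'+1$, where $\ell,\ell'\ge1$. For $0\le e\le\min\{\ell,\ell'\}$, call the pair \emph{$e$-critical} if
\[
\dim(U_E*U'_E)\le\ell+\ell'+1-2e\qquad\text{for all }E\subseteq[R]\text{ with }|E|=e.
\]
If $U$ and $U'$ are the row spaces of $(\bb_r)$ and $(\bc_r)$, the left side is the dimension spanned by the $\bb_r\otimes\bc_r$ in \eqref{eq:quot}. Part (ii) below is \cite[Theorem~4.2]{MZ}. It is stated there over finite fields, so we repeat the argument over $\mbbR$.

\begin{lemma}\label{lem:pair}
Let $U,U'$ be $e$-critical.
\begin{enumerate}
\item[(i)] If $e=0$ and $R=\ell+\ell'+2$, then $U'^\perp=\bz*U$ for some $\bz$ without zero entries.
\item[(ii)] If $e=0$ and $R\ge\ell+\ell'+3$, then $U$ and $U'$ are Vandermonde with common nodes.
\item[(iii)] The conclusion of (ii) also holds if $1\le e\le\min\{\ell,\ell'\}-2$ and $R+e\ge\ell+\ell'+2$.
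\end{enumerate}
\end{lemma}
\begin{proof}
In (i) and (ii), Lemma~\ref{lem:indep}(i) shows that $U*U'$ is MDS of dimension $\ell+\ell'+1$. Hence $C=(U*U')^\perp$ is MDS, and $C*U\subseteq U'^\perp$. In (i), $C$ is spanned by a vector $\bz$ without zero entries, and the claim follows by comparing dimensions.

In (ii) we may assume $R=\ell+\ell'+3$, by (V3). Then $C=\langle\bz,\bz*\bt\rangle$, where $\bz$ has no zero entry and $\bt$ has distinct entries. From $C*U\subseteq U'^\perp$ we get $\dim(U+\bt*U)\le\ell+2$. The requirement $\bt*\bw\in U$ is therefore at most one linear condition on $\bw\in U$. Imposing it $\ell$ times in succession gives $\bw\ne0$ with $\bw,\bw*\bt,\dots,\bw*\bt^{*\ell}\in U$. Let $\bw$ have $m$ nonzero entries. These vectors span $\min\{m,\ell+1\}$ dimensions, while the vectors of $U$ that vanish where $\bw$ does form a space of dimension $\ell+1-(R-m)<m$. This forces $m=R$, so $U$ is Vandermonde with nodes $\bt$. The same argument applies to $U'$.

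In (iii), both $U^\perp$ and $U'^\perp$ have dimension at least three. Suppose first that $R+e\ge\ell+\ell'+3$. By (ii), $U_E$ and $U'_E$ are Vandermonde with common nodes for every $E$ of size $e$. By (V1), so are the restrictions of $U^\perp$ and $U'^\perp$ to any $R-e$ coordinates. Since $e\le\min\{\ell,\ell'\}-2$, fact (V3) applies to $U^\perp$ and $U'^\perp$, and (V1) finishes this case.

Suppose now that $R+e=\ell+\ell'+2$. By (i) and (V1), the restrictions of $U'^\perp$ and $U^\perp$ to $[R]\setminus E$ are $\bz*U_E$ and $(U_E)^\perp$, for some $\bz$ without zero entries. The entrywise inverse of $\bz$ is orthogonal to their product. So no restriction of $U^\perp*U'^\perp$ to $R-e$ coordinates is surjective, and
\[
\dim(U^\perp*U'^\perp)\le R-e-1=\dim U^\perp+\dim U'^\perp-1 .
\]
As $e\ge1$, part (ii) applies to $U^\perp$ and $U'^\perp$, and (V1) again finishes the proof.
\end{proof}

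Call a configuration as in Lemma~\ref{lem:lower} \emph{tight at level $s$} if $\dim L(D)=f(s)$ whenever $|D|=s$. Its \emph{last pair} consists of the row spaces of modes $P-1$ and $P$.

\begin{lemma}\label{lem:tight}
Let a configuration be tight at level $s$.
\begin{enumerate}
\item[(i)] If $s\le n$ and $R+s\ge d+2$, the last pair is $0$-critical. Moreover $R\ge n_{P-1}+n_P+2$, with equality only if $R+s=d+2$.
\item[(ii)] If $s>n$ and $P\ge4$, modes $2,\dots,P$ are tight at level $s-n$.
\item[(iii)] If $P=3$ and $1\le s-n\le n_3$, the last pair is $(s-n)$-critical.
\item[(iv)] Suppose that $s=R\ge d'$ and $n\ge2$. If $P=3$, the last pair is $1$-critical. If $P\ge4$, modes $2,\dots,P$ are tight at level $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The slice bounds that were added in the proof of Lemma~\ref{lem:lower} have sum at least $f(s)$. Each of them is therefore an equality, for every allowed choice of $D$ and $S$.

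(i) By equality in \eqref{eq:last1}, any $R-n+s\ge d'+2$ of the $\by_r$ span at most $d'+1$ dimensions. Hence so do all $R$ of them. Since $R\ge d'+2$, repeated use of Lemma~\ref{lem:indep}(i) shows that the products of the last two modes span at most $n_{P-1}+n_P+1$ dimensions. The final assertion follows from $R\ge d+2-s\ge d'+2\ge n_{P-1}+n_P+2$.

(ii) and (iii) follow from equality in Case~2 and in \eqref{eq:last3}, since every set of size $s-n$ occurs as $E$.

(iv) As $n\ge2$, the bound used for $L_1$ is \eqref{eq:ordinary}, so $\dim L_1=2d'$. Since $L_1\supseteq L'(\{r_1\})$ and $r_1$ is arbitrary, $\dim L'(\{r\})\le2d'$ for every $r$. For $P=3$, subtract $\dim T'_r=d'+1$. For $P\ge4$, use $f'(1)=2d'$ and Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
One direction is part of Theorem~\ref{thm:main}. Suppose that $\rank\FIM(\btheta)=\rho$. By Lemmas~\ref{lem:compress}, \ref{lem:indep} and~\ref{lem:lower}, every choice of admissible maps gives a configuration that is tight at level $R$. We first show that its row spaces are Vandermonde with common nodes. Under either hypothesis $R\ge n_p+4$ for all $p$, so (V2) applies in every mode. Let $n_{\max}=\max_pn_p$.

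Under (a), $f(R)=d+1+R(d-1)$ for every order of the modes. Take any two modes $p,q$ with $n_p\ge n_q$ and place them last, in that order. Starting at level $R$, apply Lemma~\ref{lem:tight}(ii) as often as possible. Each step lowers $s$ and $d$ by the same amount. It therefore preserves the values of $R+s-d\ge2$ and $d-s\ge n_{\max}+2$. If the process ends with three modes and $s>n$, then $e=s-n$ satisfies $e\le n_q-2$ and $R+e\ge n_p+n_q+2$, so Lemmas~\ref{lem:tight}(iii) and~\ref{lem:pair}(iii) apply. Otherwise Lemma~\ref{lem:tight}(i) applies. Thus the two modes are Vandermonde with common nodes, except possibly when $R=n_p+n_q+2$ and, for the original configuration, $2R=d+2$. In that exceptional case they are related as in Lemma~\ref{lem:pair}(i).

If every pair were exceptional, all $n_p$ would have a common value $\ell\ge3$ with $P\ell=2R-2=4\ell+2$, which is impossible. So some mode is Vandermonde, say with nodes $\bt$. Pairing it with each other mode, and using (V2) or, for an exceptional pair, (V1), shows that every mode is Vandermonde with nodes $\bt$.

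Under (b), keep mode $P$ last and place any other mode $q$ just before it. This does not change $f(R)$, and $R\ge d'+1$, so Lemma~\ref{lem:tight}(iv) applies. If $P=3$, use Lemma~\ref{lem:pair}(iii) with $e=1$. If $P\ge4$, use Lemma~\ref{lem:tight}(i) at level $1$ and then Lemma~\ref{lem:pair}(ii), which applies because $R\ge d'+1\ge n_q+n_P+4$. In both cases modes $q$ and $P$ are Vandermonde with common nodes. By (V2), the nodes can be chosen independently of $q$.

It remains to show that $\rank\mat A_p=k_p$, for then $\mat A_p$ and $\Pi_p\mat A_p$ have the same row space. Fix the admissible maps in the other modes. They determine nodes $\bt$ such that $\Pi\mat A_p$ is Vandermonde with nodes $\bt$ for every admissible $\Pi$. Suppose that $\rank\mat A_p>k_p$. Relabel so that the columns indexed by $E\cup\{1,2,3\}$ are independent, where $|E|=k_p-2$ and $E\cap\{1,2,3,4\}=\emptyset$. Let $H_{ij}$ be the span of the columns of $\mat A_p$ indexed by $E,i,j$, and let $[ij]$ be the corresponding maximal minor of $\Pi\mat A_p$. The Vandermonde determinant formula gives
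\[
[12][34]=\frac{(t_2-t_1)(t_4-t_3)}{(t_3-t_1)(t_4-t_2)}\,[13][24]
\]
for generic $\Pi$, and hence as an identity of polynomials in $\Pi$. After a linear change of variables each $[ij]$ is a generic determinant, so it is irreducible. Two of these minors are proportional only if their spaces $H_{ij}$ agree. Since $H_{12}\ne H_{13}$, unique factorization gives $H_{24}=H_{12}$ and $H_{34}=H_{13}$. Then $\ba_{p,4}$ lies in $H_{12}\cap H_{13}$, which is the span of the $k_p-1$ columns indexed by $E\cup\{1\}$. This contradicts the definition of $k_p$.
\end{proof}

\end{document}
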